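# Simultaneous nonparametric regression in RADWT dictionaries without a compatibility condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ noisy signals of length $n$. They share a component made of $m_1$ atoms of one Rational-Dilation Wavelet Transform (RADWT), and their individual components use the same $m_2$ atoms of a second RADWT. De Canditiis and De Feis proved an oracle inequality for the group lasso in this model under a compatibility condition. We show that this condition fails for some supports of bounded size, and we remove it. A polynomial-time estimator, which is not given the dictionaries, satisfies an oracle inequality for every support. For fixed transform parameters its remainder has order
$$\sigma^2\{m_1L+m_2(K+L)\log(2\min\{K,L\})\},$$
where $L$ is logarithmic in $n$ and in the signal amplitude. For polynomially bounded amplitudes, $K\le n$ and $m_1,m_2\le n^{1-\epsilon}$, this is the minimax rate when $K$ is bounded, and is within a factor $\log\log n$ of it otherwise. When the compatibility condition does hold, a variant depends only logarithmically on the compatibility constant and not at all on the amplitude.

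**Keywords** RADWT, multichannel, oracle inequality, model selection

2010 MSC: 62G08, 62G20, 62H12

## 1 Introduction

This paper concerns the joint recovery of several signals that have a common transient component and oscillatory components with a common support. De Canditiis and De Feis [1] introduced this model, with sleep EEG recordings as the main application. They represented the two components in RADWT dictionaries with different Q-factors and fitted them by the group lasso. Their Theorem 1 bounds the error when the model holds exactly and the true support satisfies a compatibility condition.

The second assumption is a serious restriction. Each dictionary already spans the whole space, so the two have many local linear dependencies. We show that the compatibility constant is zero for a support whose size does not grow with $n$ or $K$. Even when the constant is positive, the bound of [1] on the total squared error is at least of order $\sigma^2(m_1+K^2m_2)\log n$.

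We prove an oracle inequality that needs neither assumption. The difficulty is that RADWT atoms have polynomial tails and that their combinations can nearly cancel. Our estimator therefore does not try to identify the atoms. It transforms the data so that each atom lies along branches of a few binary trees. Along a branch, the signal stays in one small subspace and changes by a matrix of rank one whenever an atom leaves the branch. A rank-penalized fit of this structure can be computed exactly by dynamic programming.

Section 2 gives the model and the working hypotheses. Section 3 defines the estimator and relates it to earlier work. Section 4 states the results, Section 5 gives the example in which compatibility fails, and Section 6 concludes. Proofs are in the Appendix.

## 2 The data model

Let $n\ge3$. We observe the real $n\times K$ matrix
$$Y=F+E,$$
whose columns are the channels. The deterministic signal $F$ is compared with matrices
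$$X\theta=\Psi\alpha\mathbf 1^t+\Phi B,\qquad \theta=(\alpha,B)\in\mathbb R^{d_1}\times\mathbb R^{d_2\times K}.$$
The rows of $B$ are denoted by $\beta_j$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. Dividing a squared error by $nK$ gives the normalization of [1].

We use the RADWT of Bayram and Selesnick [2] in periodic form, without zero padding. Its parameters are positive integers $(p,q,s,J)$ with $\varrho=p/q<1$ and $\varrho+1/s>1$. Put
$$u_0=(1-1/s)\pi,\qquad u_1=\varrho\pi,\qquad \vartheta(u)=\tfrac12(1+\cos u)\sqrt{2-\cos u}.$$
The pair of filters $(h_0,h_1)$ equals $(1,0)$ on $[0,u_0]$ and $(0,1)$ on $[u_1,\pi]$. Between $u_0$ and $u_1$,
$$h_0(u)=\vartheta\Big(\pi\frac{u-u_0}{u_1-u_0}\Big),\qquad h_1(u)=\vartheta\Big(\pi\frac{u_1-u}{u_1-u_0}\Big).$$
The wavelets of level $j\le J$ and the scaling functions have the following profiles $f$ and scales $\Omega$, respectively:
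$$f(u)=h_1(u)\prod_{r=1}^{j-1}h_0(\varrho^ru),\quad \Omega=\varrho^{j-1};\qquad\quad f(u)=\prod_{r=1}^{J}h_0(\varrho^ru),\quad \Omega=\varrho^J. \tag{1}$$
Profiles are zero for $u>\pi$.

An *atom* is a unit vector whose discrete Fourier transform at $\omega=2\pi\nu/n$, $-n/2<\nu\le n/2$, is a positive multiple of $f(|\omega|/\Omega)e^{-\mathrm i\omega\tau}$. The shift $\tau$ may be any real number, except that it is an integer at level one, so that atoms are real. In the *standard* dictionary the shifts are the multiples of $s/\Omega$ for wavelets and of $1/\Omega$ for scaling functions.

Our working hypotheses are the following.

- **(H1)** The columns of $\Psi$ are atoms with parameters $(p_1,q_1,s_1,J_1)$, and those of $\Phi$ are atoms with parameters $(p_2,q_2,s_2,J_2)$.
- **(H2)** For a known $\sigma>0$ and every real matrix $H$, we have $\mathbb E\exp\langle E,H\rangle\le\exp(\sigma^2\|H\|^2/2)$.

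Hypothesis (H2) covers the independent $N(0,\sigma^2)$ errors of [1]. It also allows dependence across time and channels.

## 3 Inference

We first describe a procedure for a matrix with any number $K$ of columns. It acts on the unitary discrete Fourier transform of the columns.

**Filters.** A *band* is a set of $N$ consecutive frequencies, which we number $k=0,\dots,N-1$. Fix a band and an integer *order* $\ell$ with $\log n\le\ell\le n$. Let $T$ be the largest integer with $50\ell2^T\le N$, and let $T=0$ if $N<50\ell$. In both cases $N<100\ell2^T$.

The Daubechies filter [3] is a trigonometric polynomial $D$ of degree $2\ell-1$ such that, with $y=\sin^2(\omega/2)$,
$$|D(\omega)|^2=(1-y)^\ell\sum_{r=0}^{\ell-1}\binom{\ell-1+r}{r}y^r,\qquad |D(\omega)|^2+|D(\omega+\pi)|^2=1. \tag{2}$$
For $\omega=2\pi k/N$ and $1\le j\le T$ put
$$\zeta_0(k)=\prod_{r=0}^{T-1}D(2^r\omega),\qquad \zeta_j(k)=D(2^{T-j}\omega+\pi)\prod_{r=0}^{T-j-1}D(2^r\omega).$$
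Then $\sum_j|\zeta_j|^2=1$, so
$$\mathcal Az(j,t)=N^{-1/2}\sum_{k=0}^{N-1}\zeta_j(k)z_ke^{2\pi\mathrm ikt},\qquad 0\le j\le T,\quad t\in\{0,\tfrac1N,\dots,\tfrac{N-1}N\}, \tag{3}$$
defines an isometry. Define $\tilde{\mathcal A}$ in the same way, with the sum restricted to
$$\Lambda_j=\{k:\min(k,N-k)\le N2^{j-T}\}.$$

**Trees.** The half-open dyadic arcs of $\mathbb R/\mathbb Z$ of lengths $2^{-j}$, $0\le j\le T$, form a binary tree. Their translates by $1/3$ form a second tree. At generation $j$, endpoints from different trees are at least $2^{-j}/3$ apart. Hence every $t$ lies in an arc of generation $j$ whose endpoints are at distance at least $2^{-j}/6$ from $t$. Assign the coordinate $(j,t)$ to such an arc, preferring the first tree.

**Blocks.** Identify a leaf with its left endpoint $c$. Let $V_c$ be the image under $\tilde{\mathcal A}$ of the vectors $(\Pi(k)e^{-2\pi\mathrm ikc})_k$, where $\Pi$ is a polynomial of degree less than $2000\ell$ on each of the sets $k<N/2$ and $k\ge N/2$.

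A *path* $P$ descends from an arc to a leaf $c$. A *segment* $S$ is a set of consecutive arcs of $P$. Let $V_c(S)$ be the restriction of $V_c$ to the coordinates assigned to $S$, extended by zero. We may cut $P$ into two segments and continue cutting recursively. The *blocks* of the path are $V_c(P)$ and, for each cut $S=S'\cup S''$, the orthogonal complement
$$W=\big(V_c(S')\oplus V_c(S'')\big)\ominus V_c(S). \tag{4}$$
The space (4) is orthogonal to every vector whose restriction to $S$ lies in $V_c(S)$. It follows that the blocks are mutually orthogonal. Their sum is the sum of the spaces $V_c(S)$ over the final, uncut segments. Each block has dimension at most $8000\ell$.

**Models.** A *model* $\mathfrak m$ consists of:

- a possibly empty family of disjoint bands, each with an order;
- for each band, a nonempty family of disjoint paths in its two trees, with their cuts;
- a rank $r_W\in\{1,\dots,K\}$ for each block $W$.

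Let $\mathcal A_{\mathfrak m}$ be the Fourier transform followed by (3) on each chosen band and by the identity on the other frequencies. It is an isometry. Let $\mathcal Z_{\mathfrak m}$ be the set of sums $\sum_WZ_W$, where $Z_W$ has its $K$ columns in $W$ and has rank at most $r_W$. Put
$$\Gamma_{\mathfrak m}=\sum_Wr_W(K+\ell_W),$$
where $\ell_W$ is the order of the band of $W$. For $0<\delta\le1$ solve
$$(\hat{\mathfrak m},\hat Z)\in\operatorname*{argmin}_{\mathfrak m,\ Z\in\mathcal Z_{\mathfrak m}}\big\{\|\mathcal A_{\mathfrak m}Y-Z\|^2+\lambda\Gamma_{\mathfrak m}\big\},\qquad \lambda=5C_1^2\sigma^2/\delta, \tag{5}$$
and return $\operatorname{Re}\mathcal A_{\hat{\mathfrak m}}^*\hat Z$. Here $C_1$ is the absolute constant of Proposition 5.

Finally, let $O$ be an orthogonal $K\times K$ matrix with first column $\mathbf 1/\sqrt K$. Apply (5) to the first column of $YO$, and separately to its other $K-1$ columns. Our estimator $\hat F$ is the resulting matrix multiplied by $O^t$. It does not use $\Psi$, $\Phi$, their parameters or the sparsity levels.

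### 3.1 Algorithm

Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of the projection of the transformed data on a block $W$. Put
$$\operatorname{gain}(W)=\max_{1\le r\le K}\{\varsigma_1^2+\dots+\varsigma_r^2-\lambda r(K+\ell_W)\}.$$
Since $\|\mathcal A_{\mathfrak m}Y\|=\|Y\|$ and the blocks are orthogonal, (5) amounts to maximizing the total gain. Three recursions do this exactly.

1. For each leaf $c$ and each segment $S$ above it, compute
$$v_c(S)=\max\Big\{0,\ \max_{S=S'\cup S''}[\operatorname{gain}(W)+v_c(S')+v_c(S'')]\Big\}.$$
A path $P$ ending at $c$ has value $\operatorname{gain}(V_c(P))+v_c(P)$.
2. The value of the subtree rooted at an arc is the larger of two quantities. One is the sum of the values of its child subtrees. The other is the maximum, over paths starting at the arc, of the path value plus the values of the subtrees hanging from the path.
3. The value of a band is the sum of the values of its two trees, maximized over $\ell$. The best family of disjoint bands is found by recursion on the last frequency.

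There are polynomially many bands, orders, leaves and segments. Thus $\hat F$ requires a number of arithmetic operations and singular value decompositions that is polynomial in $n$ and $K$, all on matrices of polynomial size.

### 3.2 Connections with literature

Lounici, Pontil, van de Geer and Tsybakov [4] obtained rates of the form $m(K+\log d)$ for the group lasso. Slope-type penalties sharpen the logarithm [5, 6]. These fast rates assume restricted eigenvalue conditions, which exclude the null vectors of Section 5. Later work by the authors of [1] treats the separate restoration of the components and anomaly detection [7].

Selection or aggregation over all supports needs no condition on the design [8, 9], but it involves exponentially many supports. For general designs, Zhang, Wainwright and Jordan [10] showed, under a complexity assumption, that efficient estimators with sparse output must depend on the restricted eigenvalue. So the structure of the atoms has to be used.

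Two efficient methods for other ill-conditioned problems are closest to ours. Kelner, Koehler, Meka and Rohatgi [11] use centroid decompositions, Haar-type transforms and tree sparsity for Gaussian designs of small treewidth. Ostrovskii [12] denoises a sum of $m$ exponentials, without separation or amplitude assumptions, with error $O(\sigma^2m\log(en)\log^2(em)\log(en/m))$. In our problem the exponentials are multiplied by different overlapping windows, and there are several channels. We know of no earlier efficient estimator with a near-minimax bound for all supports of a pair of RADWT dictionaries.

The construction borrows several tools.

- The spaces $V_c$ follow the idea of multipole expansions [13] and of wavelet footprints [14].
- Formula (4) is the multiwavelet construction of Alpert [15], applied along a path.
- Heavy paths are due to Sleator and Tarjan [16], and the shifted tree is the one-third trick [17].
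- Criterion (5) combines model selection [8], rank penalties [18] and dynamic programming over trees [19].
- The splitting of a Gaussian observation in Theorem 2 is taken from Nemirovski [20].

The main new step is Proposition 4, which bounds the total rank needed for an arbitrary configuration of atoms.

## 4 Theoretical properties

**Notations.** The letter $C$ denotes absolute constants. The letters $C_0,c_0$ denote positive constants that depend only on $(p_i,q_i,s_i)$, $i=1,2$. The numbers of levels enter through
$$\chi=\begin{cases}1+|\log(\varrho_1^{J_1}/\varrho_2^{J_2})|&\text{if }s_1,s_2>1,\\ J_1+J_2&\text{otherwise.}\end{cases}$$
Let $m_1(\theta)$ be the number of nonzero entries of $\alpha$, and $m_2(\theta)$ the number of nonzero rows of $B$. Put
$$A(\theta)=\frac{\sqrt K\|\alpha\|_1+\sum_j\|\beta_j\|}{\sigma},\qquad \mathcal N(\theta)=\|\alpha\|_1+\sqrt K\sum_j\|\beta_j\|,$$
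$$\mathcal R(m_1,m_2,L)=m_1L+m_2(K+L)\log(2\min\{K,L\}).$$
The norm $\mathcal N$ is the penalty of [1].

**Assumptions.** The two assumptions of [1] are as follows. We use them only in Theorem 2.

**(A1)** $F=X\theta_0$, where $\theta_0\ne0$ has active set $S_0$.

**(A2)** $\mathcal N(\theta_{S_0})^2\le\kappa\|X\theta\|^2$ whenever $\mathcal N(\theta_{S_0^c})\le3\mathcal N(\theta_{S_0})$.

In the notation of [1], $\kappa=G^\star|S_0|/(nK\phi(S_0)^2)$, where $G^\star$ is the average group size and $\phi(S_0)$ is the compatibility constant. We set $\kappa=\infty$ if (A2) holds for no finite value.

**Theorem 1.** *Assume (H2), and let $F$ be arbitrary. For every $x\ge1$, with probability at least $1-e^{-x}$,*
$$\|\hat F-F\|^2\le(1+\delta)\|X\theta-F\|^2+\frac{\sigma^2}{\delta}\Big\{C_0\chi\,\mathcal R\big(m_1(\theta),m_2(\theta),\log(n+A(\theta))\big)+Cx\Big\}$$
*simultaneously for all pairs of dictionaries satisfying (H1) and all $\theta$.*

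Thus one estimator adapts to the supports, to the Q-factors and to shifts off the standard grid.

Under (A2), the dependence on the amplitude can be removed. Suppose that the dictionaries are known and the errors are independent $N(0,\sigma^2)$. Draw two further independent noise matrices $E_2,E_3$ with the same law. Take an orthogonal $3\times3$ matrix $(o_{ab})$ with $o_{a1}=1/\sqrt3$. The matrices
$$Y_a=\sqrt3\,(o_{a1}Y+o_{a2}E_2+o_{a3}E_3),\qquad a=1,2,3,$$
are independent, with mean $F$ and noise variance $3\sigma^2$. Define $\check F$ in three steps.

1. Let $\tilde\theta$ minimize the convex function $\|Y_1-X\theta\|^2+\sigma\mathcal N(\theta)$.
2. For $0\le a\le d_1$ and $0\le b\le d_2$, let $\theta^{ab}$ keep the $a$ largest entries of $\tilde\alpha$ and the $b$ largest rows of $\tilde B$. Form the candidate $X\theta^{ab}+\hat F(Y_2-X\theta^{ab})$, using $\delta=1$ and variance $3\sigma^2$.
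3. Let $\check F$ be the candidate closest to $Y_3$.

**Theorem 2.** *Assume (H1), (A1) and independent $N(0,\sigma^2)$ errors. For $1\le x\le nK$, with probability at least $1-3e^{-x}$,*
$$\|\check F-F\|^2\le\sigma^2\big\{C_0\chi\,\mathcal R(m_1(\theta_0),m_2(\theta_0),L)+Cx\big\},$$
*where $L=\log(nK+d_1+d_2+\min\{\kappa,A(\theta_0)\})$.*

We compare this with Theorem 1 of [1], writing $m_i=m_i(\theta_0)$. That theorem requires a tuning parameter whose square is at least $32\sigma^2\log d_1/(nK)$. Its bound on the total squared error is therefore at least $128\sigma^2K\kappa\log d_1$. This is for columns rescaled to norm $\sqrt n$, as in its proof; for unit columns it is $n$ times larger.

Now test (A2) on a vector supported on $S_0$, with independent random signs, $|\alpha_j|=1/K$ and $\|\beta_j\|=\sqrt K$. Both $\mathcal N(\theta)$ and $\mathbb E\|X\theta\|^2$ equal $m_1/K+Km_2$. Hence
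$$K\kappa\ge m_1+K^2m_2.$$
With $\mu=m_1+Km_2$ we have $\mathcal R\le2\mu L$ and $\log(1+\kappa)\le\log\mu+\kappa/\mu$. So for fixed transform parameters, $d_1\ge n$, and $K,d_1,d_2$ at most polynomial in $n$, our rate never exceeds a constant multiple of that of [1]. It grows like $\log\kappa$ instead of $\kappa$, and it remains finite when $\kappa=\infty$.

A standard argument gives the corresponding lower bound.

**Theorem 3.** *Let the dictionaries be standard and the errors independent $N(0,\sigma^2)$. Suppose that $K\le n$ and, for $i=1,2$, that $q_is_i$ divides $n$ and $1\le m_i\le n/(4q_is_i)$. Let $\Theta$ be the set of $\theta$ with $m_i(\theta)\le m_i$ and $A(\theta)\le n^2$. Every estimator $\tilde F$ satisfies*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\tilde F-X\theta\|^2\ge c_0\sigma^2\Big\{m_1\log\frac n{m_1}+m_2\Big(K+\log\frac n{m_2}\Big)\Big\}.$$

Integrating the tail bound of Theorem 1 gives a bound in expectation. For fixed transform parameters and $m_i\le n^{1-\epsilon}$, the estimator $\hat F$ is therefore minimax on $\Theta$ up to a factor $O(\log(2\min\{K,\log n\}))$.

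## 5 An example

The support in the next proposition describes a short burst at the finest scale.

**Proposition 1.** *Let the dictionaries be standard, let $2q_1s_1q_2s_2$ divide $n$, and put $\bar q=\max\{q_1,q_2\}$. Suppose that $S_0$ contains the level-one atoms of both dictionaries with shifts $|\tau|\le2\bar q^2$ modulo $n$. Then there is $\theta\ne0$ with $X\theta=0$ and $\mathcal N(\theta_{S_0^c})\le\mathcal N(\theta_{S_0})$. In particular $\kappa=\infty$.*

The experiments of [1] use $K=3$ and the parameters $(1,2,1,4)$ and $(8,9,3,10)$. For these parameters and lengths $n$ as above, the theorem of [1] gives no bound once the signal contains such a burst. Theorem 1 gives $O(\sigma^2|S_0|\log n)$ for every support, provided the amplitude is polynomial in $n$.

## 6 Conclusions

For RADWT dictionaries, near-minimax recovery of the signals is possible in polynomial time without a compatibility condition. The result is for a new estimator, and it concerns the signals and not their coefficients. The constants are large, and we make no claim about numerical performance.

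Three factors remain that we do not know how to remove: the logarithm of the amplitude in Theorem 1, the factor $\chi$, and the iterated logarithm for unbounded $K$.

## Appendix

**Proof of Proposition 1.** Put $h=n/(2\bar q)$ and consider the modulated Fejér kernel
$$z(t)=(-1)^t\Big(\frac{\sin(\pi ht/n)}{h\sin(\pi t/n)}\Big)^2,\qquad t\in\mathbb Z/n\mathbb Z.$$
It satisfies $z(0)=1$ and $|z(t)|\le\bar q^2/t^2$ for $0<|t|\le n/2$. Its spectrum lies in $|\omega-\pi|<\pi/\bar q$ modulo $2\pi$, where both level-one profiles equal one.

For either dictionary, restricting $z$ to multiples of $s$ adds translates of its spectrum by multiples of $2\pi/s$. We have $s<q$, because $1/s>1-p/q\ge1/q$. So these translates lie in $|\omega-\pi|\ge\pi/s$, where the profile vanishes.

Thus the combination of level-one atoms with coefficients $z(\tau)$ is a positive multiple of $z$, in both dictionaries. Rescale the two combinations and subtract, using the same coefficients in all channels. This gives $X\theta=0$. The inequality follows in each dictionary from $\sum_{|t|>2\bar q^2}|z(t)|\le1=z(0)$. ∎

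Theorem 1 rests on four further propositions. A *packet* with *position* $\xi\in\mathbb R/\mathbb Z$ is a vector whose Fourier transform vanishes outside one band and on that band equals
$$w(k)e^{-2\pi\mathrm ik\xi},\qquad k=0,\dots,N-1.$$
Here $w$ is holomorphic near the disc $|z|\le2N$, and $|w|\le1$ on that disc. When applying $\mathcal A$, we identify a packet with these $N$ values.

**Proposition 2.** *Under (H1) there is a partition of the frequencies into bands with the following property. Every column of $\Psi$ or $\Phi$ is a combination of at most $C_0\chi$ packets on distinct bands of the partition, with coefficients of modulus at most $C_0$.*

*Proof.* Fix one dictionary and put $\eta=(u_1-u_0)/\pi$. Choose a finite set $U\subset[0,\pi]$ with gaps at most $\eta/4$. Let it contain $0$, $\pi$, $u_1$ and all points $u_0\varrho^{-r}\le\pi$, $r\ge0$. It can be chosen depending only on $(p,q,s)$.

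Between consecutive points of $U$, each factor in (1) is $0$, $1$, or $\vartheta$ composed with an affine map of slope at most $1/\eta$ in modulus. Since $\cosh1<2$, the function $\vartheta$ is holomorphic near the strip $|\operatorname{Im}u|\le1$, and it is bounded and Lipschitz on the strip. So each piece of a profile extends holomorphically to the points within distance $\eta$ of $[0,\pi]$.

These extensions are bounded by $C_0$ at all levels. If $s>1$, only boundedly many factors are nonconstant. If $s=1$, the $r$-th low-pass factor is $\vartheta(\varrho^{r-1}u)=1+O(\varrho^r)$. For the same reasons, every profile is at least $c_0$ on the middle third of $[u_0,u_1]$, where no factor vanishes.

Cut the frequency axis at all points $\pm\Omega u$, $u\in U$, for all scales $\Omega$ of both dictionaries. By continuity, a frequency on a cut may be put on either side. Also make each frequency with $|\nu|\le\nu_0$ a band by itself, for a large constant $\nu_0\le C_0$.

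Consider an atom of scale $\Omega$. On a one-point band it is a packet with constant $w$. This settles the case $n\Omega\le2\nu_0$. Otherwise, since $\nu_0$ is large, some frequency corresponds to a point of the middle third above. The normalizing factor of the atom is then at most $C_0$. On a band with $N\ge2$ inside its support, $2N\le4(N-1)$ frequency steps correspond to a distance at most $\eta$ in the variable $u$. The restriction to the band is therefore $C_0$ times a packet with position $\tau/n$.

It remains to count bands. There are at most $C_0(J_1+J_2)$ in all. Moreover, each octave contains at most $C_0$ of the cuts $\Omega u$, and no positive one lies below $c_0\min\{\varrho_1^{J_1},\varrho_2^{J_2}\}$. So a scaling atom meets at most $C_0(1+|\log(\varrho_1^{J_1}/\varrho_2^{J_2})|)$ bands. If $s>1$, a wavelet is supported in $u_0\Omega\le|\omega|\le\pi\Omega$ and meets at most $C_0$ bands. ∎

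**Proposition 3.** *Let $g$ be a packet with position $\xi$. Fix an order $\ell$ for its band and put $\varepsilon=3\sqrt Ne^{-\ell/7}$.*

*(a) On an arc that does not contain $\xi$, all coordinates of $\mathcal Ag$ have modulus at most $\varepsilon$.*

*(b) If an arc $I$ contains $\xi$ and the leaf $c$, then some element of $V_c$ differs from $\mathcal Ag$ by at most $\varepsilon$ at every coordinate of $I$ and of its ancestors.*

*If $\ell=n$, both statements hold with $\varepsilon=0$.*

*Proof.* (a) Let $(j,t)$ be assigned to the arc. Then $j\ge1$, so $50\ell2^T\le N$. Also $d=\operatorname{dist}(t-\xi,\mathbb Z)\ge2^{-j}/6$.

Put $\varphi=w\zeta_j$ on the real interval $[0,N]$, and $\varphi=0$ elsewhere. By (2), $\zeta_j$ vanishes to order $\ell$ at $0$ and at $N$. For $r\le\ell$, Cauchy's estimate gives $|w^{(r)}|\le(\ell/N)^r$ on $[0,N]$. Bernstein's inequality gives $|\zeta_j^{(r)}|\le(8\pi\ell2^{T-j}/N)^r$. By the Leibniz rule,
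$$|\varphi^{(\ell)}|\le\big((1+8\pi)2^{-j}/50\big)^\ell\le(\pi d)^\ell.$$
Apply Poisson summation and integrate by parts $\ell$ times. There are no boundary terms, so
$$\Big|\sum_k\varphi(k)e^{2\pi\mathrm ik(t-\xi)}\Big|\le N2^{-\ell}\sum_{a\in\mathbb Z}\Big(\frac d{|a-t+\xi|}\Big)^\ell\le3N2^{-\ell}.$$
The last step uses $\ell\ge2$, which bounds the sum over $a$ by $(\pi d/\sin\pi d)^2\le\pi^2/4$. This proves (a).

(b) We first show that
$$|\zeta_j(k)|\le e^{-\ell/7}\qquad\text{for }k\notin\Lambda_j. \tag{6}$$
The polynomial sum in (2) equals $2^{\ell-1}$ at $y=1/2$. So it is at most $(4y)^{\ell-1}$ for $y\ge1/2$. For $y\ge3/4$ this gives
$$|D|^2\le(4y(1-y))^\ell\le(3/4)^\ell\le e^{-2\ell/7}.$$
If $k\notin\Lambda_j$, then $v=\min(k,N-k)/N$ lies in $(2^{j-T},1/2]$. The least $r\ge0$ with $2^rv\ge1/3$ satisfies $r\le T-j-1$ and $2^rv\le2/3$. The factor $D(2^r\omega)$ of $\zeta_j$ then has $y\ge3/4$, which proves (6).

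Let $I$ have generation $j$. Write $\xi=c+\gamma$ modulo one, with $|\gamma|\le2^{-j}$, and put $\rho=\min\{N/2,N2^{j-T}\}$. Then $\rho|\gamma|\le100\ell$. On the discs of radius $2\rho$ centred at $0$ and at $N$,
$$|w(z)e^{-2\pi\mathrm iz\gamma}|\le e^{400\pi\ell}.$$
On the concentric discs of radius $\rho$, the Taylor polynomials of this function of degree $2000\ell-1$ have error at most
$$2^{1-2000\ell}e^{400\pi\ell}\le e^{-\ell/7}.$$
Use these two polynomials as $\Pi$ in the definition of $V_c$. At a generation $j'\le j$ we have $\Lambda_{j'}\subset\Lambda_j$. In the sum (3), the error for $k\in\Lambda_{j'}$ is bounded by the Taylor estimate, and the other terms are bounded by (6). The difference is at most $\sqrt Ne^{-\ell/7}$.

If $\ell=n$, then $T=0$, $\tilde{\mathcal A}=\mathcal A$, and $\Pi$ can interpolate any vector. So (a) is empty and (b) is exact. ∎

**Proposition 4.** *Let $G=\sum_{i=1}^Mg_ib_i^t$, where $b_i\in\mathbb C^K$ and the $g_i$ are packets whose bands are pairwise equal or disjoint. Put $A=\sum_i\|b_i\|/\sigma$ and $L=\log(n+A)$. There are a model $\mathfrak m$ and $Z\in\mathcal Z_{\mathfrak m}$ such that*
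$$\|\mathcal A_{\mathfrak m}G-Z\|\le\sigma,\qquad \Gamma_{\mathfrak m}\le CM(K+L)\log(2\min\{K,L\}).$$

*Proof.* Use the bands of the packets, all with order
$$\ell=\min\{n,\lceil7\log(3n^2(1+A))\rceil\}\le CL.$$
The following construction is made in each tree of each band. Positions are counted with multiplicity.

*Paths.* Start a path at the root and always continue to a child containing the larger number of positions. Whenever the other child contains a position, start a new path there by the same rule. These paths partition the arcs that contain positions. Let $M_P$ be the number of positions in the top arc of $P$. If $P'$ hangs from $P$, then $M_{P'}\le M_P/2$.

*Approximation.* Let $P=(I_1,I_2,\dots)$ end at $c$. Let $e_i$ be the number of its arcs that contain the position of $g_i$. On $I_1,\dots,I_{e_i}$, replace $\mathcal Ag_i$ by the element of $V_c$ given by Proposition 3(b). Replace it by zero on the rest of $P$ and outside all paths. Call the resulting vector $z_i$, and put $Z=\sum_iz_ib_i^t$.

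The transformed matrices have at most $n^2$ rows. If $\ell<n$, Proposition 3 gives
$$\|\mathcal A_{\mathfrak m}G-Z\|\le3n^{3/2}e^{-\ell/7}\sigma A\le\sigma.$$
If $\ell=n$, the error is zero.

*Cuts.* Say that a segment $(I_a,\dots,I_b)$ *counts* packet $i$ if $a\le e_i<b$. Its *load* is the number of packets that it counts. If the load is positive, cut the segment just below $I_e$, where $e$ is a median of the counted values $e_i$. Each new segment has at most half the load. Continue until all loads are zero.

If $S$ does not count $i$, the restriction of $z_i$ to $S$ lies in $V_c(S)$. This has two consequences. First, $z_i$ lies in the sum of the blocks. Second, $z_i$ is orthogonal to the block (4) of any segment that does not count it.

Give the block (4) the load of its segment. Let the block $V_c(P)$ count the $M_P$ packets in the top arc of $P$, so that its load is $M_P$. Then $Z\in\mathcal Z_{\mathfrak m}$ with
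$$r_W=\min\{\operatorname{load}(W),\bar r\},\qquad \bar r=\min\{K,8000\ell\}.$$

*Total rank.* Fix a packet and a tree. Let $P_1,P_2,\dots$ be the paths whose top arcs contain its position, listed from the root down. We claim that, for each integer $a\ge0$, at most three blocks that count this packet have a load in $[2^a,2^{a+1})$.

The numbers $M_{P_1},M_{P_2},\dots$ at least halve at each step. So at most one of the blocks $V_c(P_r)$ qualifies.

No segment of the last path counts the packet. On any other path $P_r$, the segments that count it are nested and their loads at least halve, so at most one qualifies. Each of these segments also counts all packets in the top arc of $P_{r+1}$. Its load therefore lies in $[M_{P_{r+1}},M_{P_r}]$. These intervals are consecutive, and the ratio of the endpoints of each is at least two. At most two of them meet $[2^a,2^{a+1})$, which proves the claim.

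Share $r_W$ equally among the packets counted by $W$. Summing over packets and over both trees gives
$$\sum_Wr_W\le6M\sum_{a\ge0}\min\{1,\bar r2^{-a}\}\le6M(\log_2\bar r+3).$$
Multiplying by $K+\ell$ gives the bound on $\Gamma_{\mathfrak m}$. ∎

**Proposition 5.** *Under (H2) there is an absolute constant $C_1$ with the following property. For $x\ge1$, with probability at least $1-e^{-x}$, all models $\mathfrak m$ and all $Z\in\mathcal Z_{\mathfrak m}$ satisfy*
$$|\operatorname{Re}\langle\mathcal A_{\mathfrak m}E,Z-\mathcal A_{\mathfrak m}F\rangle|\le C_1\sigma\|Z-\mathcal A_{\mathfrak m}F\|\sqrt{\Gamma_{\mathfrak m}+x}.$$

*Proof.* Fix a model and write $\psi(H)=\operatorname{Re}\langle\mathcal A_{\mathfrak m}E,H\rangle$. By (H2), for fixed $H$,
$$\mathbb P\big(\psi(H)>\sigma\|H\|\sqrt{2y}\big)\le e^{-y}.$$
Let $\mathcal H$ be the set of sums $H=\sum_WH_W$ with $\|H\|\le1$, where $H_W$ has columns in $W$ and rank at most $2r_W$. Put $\psi^*=\sup_{\mathcal H}\psi$.

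In orthonormal coordinates of $W$, write $H_W=U_WR_W$. Here $U_W$ has $2r_W$ columns and operator norm at most one, and $\sum_W\|R_W\|^2\le1$. Take a $1/8$-net for $(U_W)$ in the maximum of the operator norms, and a $1/8$-net for $(R_W)$ in the Euclidean norm. The products form a subset $\mathcal H'\subset\mathcal H$ with
$$\log|\mathcal H'|\le4\log17\sum_Wr_W(\dim W+K)\le C\Gamma_{\mathfrak m}.$$
Every $H\in\mathcal H$ is within $1/4$ of some $H'\in\mathcal H'$. The difference has block ranks at most $4r_W$, so it is a sum of two elements of $\frac14\mathcal H$. Hence $\psi^*\le2\max_{\mathcal H'}\psi$. It follows that $\psi^*\le C\sigma\sqrt{\Gamma_{\mathfrak m}+y}$ with probability at least $1-e^{-y}$.

Let $\bar Z$ be a point of $\mathcal Z_{\mathfrak m}$ closest to $\mathcal A_{\mathfrak m}F$. It is deterministic. For $Z\in\mathcal Z_{\mathfrak m}$ put $d=\|Z-\mathcal A_{\mathfrak m}F\|$. Then $\|\bar Z-\mathcal A_{\mathfrak m}F\|\le d$ and $\|Z-\bar Z\|\le2d$. With probability at least $1-3e^{-y}$, for all such $Z$,
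$$|\psi(Z-\mathcal A_{\mathfrak m}F)|\le2d\psi^*+\sigma d\sqrt{2y}\le C\sigma d\sqrt{\Gamma_{\mathfrak m}+y}.$$

A block is specified by its band, order, tree, leaf, segment and cut. There are at most $n^7$ such labels, and a model is determined by a set of labels with ranks. Since every order is at least $\log n$,
$$\sum_{\mathfrak m}e^{-8\Gamma_{\mathfrak m}}\le(1+2n^{-8})^{n^7}\le e.$$
Take $y=8\Gamma_{\mathfrak m}+x+3$ and apply the union bound. ∎

**Proof of Theorem 1.** First consider procedure (5) on the event of Proposition 5. Let $G$ be any matrix as in Proposition 4, with its pair $(\mathfrak m,Z)$. Put
$$d=\|Z-\mathcal A_{\mathfrak m}F\|\le\|G-F\|+\sigma,\qquad \hat d=\|\hat Z-\mathcal A_{\hat{\mathfrak m}}F\|,\qquad \eta=\delta/5.$$
The term $\|\mathcal A_{\mathfrak m}E\|^2=\|E\|^2$ is the same for all models. Expanding the squares in (5) therefore gives
$$\hat d^2+\lambda\Gamma_{\hat{\mathfrak m}}\le d^2+\lambda\Gamma_{\mathfrak m}+2C_1\sigma\hat d\sqrt{\Gamma_{\hat{\mathfrak m}}+x}+2C_1\sigma d\sqrt{\Gamma_{\mathfrak m}+x}.$$
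Since $\lambda=C_1^2\sigma^2/\eta$, it follows that
$$(1-\eta)\hat d^2\le(1+\eta)d^2+2\lambda(\Gamma_{\mathfrak m}+x).$$
The error of the returned matrix is at most $\hat d$, because $\mathcal A_{\hat{\mathfrak m}}$ is an isometry and $F$ is real. Also $d^2\le(1+\eta)\|G-F\|^2+(1+1/\eta)\sigma^2$ and $(1+\eta)^2/(1-\eta)\le1+\delta$. Thus, simultaneously for all $G$, the squared error is at most
$$(1+\delta)\|G-F\|^2+\frac{C\sigma^2}\delta\big\{M(K+L)\log(2\min\{K,L\})+x\big\}. \tag{7}$$

Both parts of $EO$ satisfy (H2). Apply (7) to both parts of $YO$, with $x+\log2$ in place of $x$. The resulting event has probability at least $1-e^{-x}$, and it does not depend on the dictionaries or on $\theta$.

The first column of $(X\theta)O$ is a combination of $m_1(\theta)+m_2(\theta)$ atoms. The other columns involve only $m_2(\theta)$ atoms. In each case the norms of the coefficients sum to at most $\sigma A(\theta)$.

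By Proposition 2, both parts have the form required of $G$. The number of terms is multiplied by at most $C_0\chi$. Since there are at most $n$ bands, $A\le C_0nA(\theta)$, and so $L\le C_0\log(n+A(\theta))$. Adding (7) for one column and for $K-1$ columns proves the theorem. ∎

**Proof of Theorem 2.** Write $m_i=m_i(\theta_0)$. We first show that one candidate satisfies the stated bound with probability at least $1-2e^{-x}$. If $A(\theta_0)\le\kappa$, Theorem 1 gives this for $a=b=0$.

Suppose that $\kappa<A(\theta_0)$. Put $\Delta=\tilde\theta-\theta_0$ and $E'=Y_1-F$. By the definition of $\tilde\theta$,
$$\|E'-X\Delta\|^2+\sigma\mathcal N(\Delta_{S_0^c})\le\|E'\|^2+\sigma\mathcal N(\Delta_{S_0}).$$
If $\mathcal N(\Delta_{S_0^c})>3\mathcal N(\Delta_{S_0})$, this gives $\sigma\mathcal N(\Delta)\le2\|E'\|^2$. Otherwise (A2) applies and gives
$$\tfrac12\|X\Delta\|^2\le2\|E'\|^2+\sigma\sqrt\kappa\,\|X\Delta\|.$$
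Then $\|X\Delta\|\le2\|E'\|+2\sigma\sqrt\kappa$ and $\mathcal N(\Delta)\le4\sqrt\kappa\|X\Delta\|$. In both cases
$$\mathcal N(\Delta)\le4\|E'\|^2/\sigma+12\sigma\kappa.$$
Since $x\le nK$, the chi-square tail bound gives $\|E'\|^2\le15\sigma^2nK$ with probability at least $1-e^{-x}$.

The vector $\theta'=\theta^{m_1m_2}$ is closest to $\tilde\theta$, in the norm $\mathcal N$, among vectors with these sparsities. So $\mathcal N(\theta_0-\theta')\le2\mathcal N(\Delta)$, and
$$A(\theta_0-\theta')\le C\sqrt K(nK+\kappa).$$
Moreover $m_i(\theta_0-\theta')\le2m_i$. Conditionally on $Y_1$, apply Theorem 1 to $Y_2-X\theta'$. This gives the required bound for the candidate with $(a,b)=(m_1,m_2)$.

Now condition on $Y_1$ and $Y_2$, and let $F_*$ be the candidate closest to $F$. Put
$$z^2=6\sigma^2\{x+\log((d_1+1)(d_2+1))\}.$$
With probability at least $1-e^{-x}$, every candidate $F'$ satisfies $\langle Y_3-F,F'-F_*\rangle\le z\|F'-F_*\|$. Then
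$$\|\check F-F\|^2\le\|F_*-F\|^2+2z\big(\|\check F-F\|+\|F_*-F\|\big).$$
Hence $\|\check F-F\|\le\|F_*-F\|+2z$. Since $z^2\le C\sigma^2(x+L)$ and $m_1+m_2\ge1$, the theorem follows. ∎

**Proof of Theorem 3.** In either dictionary, take the $n'=n/(qs)$ level-one atoms whose shifts are multiples of $qs$. For coefficients $(a_\tau)$, the function $\sum_\tau a_\tau e^{-2\pi\mathrm i\nu\tau/n}$ of $\nu$ has period $n'$. Its squared norm over one period is $n'\|a\|^2$. The profile lies in $[0,1]$ and equals one on at least $n'$ consecutive frequencies modulo $n$. So the Gram matrix of these atoms has eigenvalues in $[1/(qs),qs]$.

An observation of a combination of these atoms can therefore be simulated from an observation of its coefficients in white noise of variance $\sigma_0^2=\sigma^2/(qs)$. After projecting an estimate on their span, the loss is at least $1/(qs)$ times the loss in the coefficients. It suffices to bound Bayes risks in this sequence model.

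Take $m$ disjoint groups of $h=\lfloor n'/m\rfloor\ge4$ coordinates. In each group, independently, place one entry $\frac12\sigma_0\sqrt{\log h}$ at a uniformly chosen coordinate. Within a group, the Kullback–Leibler divergences are $\frac14\log h$. By Fano's inequality, any guess of the location is wrong with probability at least $1/4$. The Bayes risk is thus at least $c_0\sigma^2m\log(n/m)$. Apply this to $\sqrt K\alpha$ with $B=0$ and $m=m_1$. Apply it also to the first column of $B$, with all other coefficients zero and $m=m_2$.

Finally, take $\alpha=0$ and fill $m_2$ fixed rows of $B$, corresponding to atoms of the above family, with independent entries $\pm\sigma_0$. The Bayes risk is at least $c_0\sigma^2m_2K$.

All three priors are supported on $\Theta$. The largest of the three bounds is at least their average, which proves the theorem. ∎
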